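# The Exact Price of Data Drift in Online Non-Convex FL with Low-Dimensional Class Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aerial connected vehicles (ACVs) sense data whose class proportions keep changing, so their shared model must be retrained repeatedly. General bounds for non-convex online learning charge for this in proportion to the total drift. We determine the exact charge when the proportions are driven by a $K$-dimensional latent state that travels a distance $V$ in $T$ rounds. Up to constants, it equals

$$\min_{0\le j\le K}\Big(T^{K-j}\,V^{2^{j+1}-2}\Big)^{1/(K-j+2^{j+1})}$$

training runs, which is $V^{1-2^{-K}}$ on long missions. The price is therefore sublinear in the drift in every dimension, but each added dimension halves the saving in the exponent. A federated learning (FL) algorithm that restarts each round from its best stored checkpoint attains this law without observing the latent state. We prove matching high-accuracy lower bounds for all randomized online algorithms, with exact or stochastic gradients. The upper bound rests on an inequality for decreasing sequences of convex functions, proved by slicing with random hyperplanes.

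## I. Introduction

An ACV that monitors traffic or a disaster area sees a different mixture of classes as its mission proceeds. Each change can make the current model obsolete, and each retraining step consumes battery and bandwidth. A designer therefore needs to know how much retraining a given amount of drift can force.

The drift is often structured. Pervej *et al.* [1] model the class proportions of each ACV as a softmax of a few time-varying basis functions. A low-dimensional state must repeatedly pass near places it has visited, so earlier training should be reusable. However, the stationary points of a non-convex loss can jump or disappear under an arbitrarily small change of the mixture. They cannot simply be interpolated.

### A. State-of-the-Art Solutions for Learning under Drift

The analysis in [1] bounds the time-averaged squared gradient norm, but does not use the latent model. Its first smoothness step also identifies the losses of consecutive rounds, so the rise in loss caused by drift is not charged. That rise is the subject of this paper.

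Gradient-based regret for non-convex online learning was introduced in [2]. The closest guarantees we know are those of [3]. They are linear in the total variation of the losses and are tight for linear-span methods on unstructured sequences. Dynamic regret under federated label shift is studied in [4].

Deng *et al.* [5] reuse computation across mixtures that arrive online. They assume strong convexity, which makes the optimal model Lipschitz in the mixture. Non-convex Pareto fronts are computed offline in [6]. Selecting the lowest-loss model from a pool is an established device in clustered and drift-aware FL [7], [8], and we claim no novelty for that rule.

### B. Research Gaps and Our Contributions

These works do not determine whether latent structure lowers the price of drift for non-convex losses, or by how much. Our contributions are as follows.

1. We prove a deterministic bound on the total loss that retraining can remove when each round starts from the best checkpoint. It holds for every schedule and every training procedure.
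2. We deduce a convergence rate that allows stochastic and quantized gradients. It vanishes as $T\to\infty$, however fast the data drift.
3. We prove that this rate is minimax optimal at high accuracy, jointly in $T$, $V$ and the noise level, for every $K$. For $K\ge3$ and exact gradients, the lower bound holds even if the ACVs may reweight their classes freely.

The upper bound uses the measure of the hyperplanes that meet a convex set, as do the mean-width arguments in [9], [10]. We combine it with the tail average of [11] and an induction on dimension. The base case is a cap-volume argument in the spirit of [12]. The lower bound borrows hidden chains from [13] and randomly withheld gradients from [14]. Its anisotropic schedule and its gates are specific to this problem.

## II. System Model

### A. Data Distribution Model

A central server (CS) trains a model $w\in\mathbb R^p$ with $U$ ACVs. Let $\mathbb B^K$ be the Euclidean unit ball. As in [1], in latent state $z\in\mathbb B^K$, ACV $u$ sees class $c\in\{1,\dots,C_u\}$ with probability

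$$\psi_{u,c}(z)=\frac{\exp\langle M_{u,c},z\rangle}{\sum_{c'}\exp\langle M_{u,c'},z\rangle}.$$

Fix $\lambda\ge1$ with $\|M_{u,c}-M_{u,c'}\|\le\lambda$ for all $u,c,c'$. Given class losses $f_{u,c}$ and weights $\alpha_u\ge0$ summing to one, the global loss is

$$f(w|z)=\sum_u\alpha_u\sum_c\psi_{u,c}(z)f_{u,c}(w).\tag{1}$$

The schedule $z^1,\dots,z^T\in\mathbb B^K$ is arbitrary, subject to

$$\sum_{t<T}\|z^{t+1}-z^t\|\le V,\qquad V\ge1 .$$

### B. Online Training Protocol

In round $t$, the CS may make *calls*. A call specifies a model $w$ and a round $s\le t$. It returns $f(w|z^s)$ and an aggregated stochastic gradient $g$ of this loss. The CS then deploys a model $\hat w^t$. As in [1], performance is measured by

$$\theta=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\hat w^t|z^t)\|^2 .$$

## III. Best-Checkpoint Online FL Algorithm

### A. Proposed Algorithm

**Algorithm 1.** The inputs are an initial model $w^0$, a step size $\eta$ and a step count $\kappa$. In each round $t$:

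1. Select the model among $w^0,\dots,w^{t-1}$ that minimizes $f(\cdot|z^t)$.
2. From that model, take $\kappa$ steps $w\leftarrow w-\eta g$ on $f(\cdot|z^t)$.
3. Store the last iterate as $w^t$. Deploy one of the $\kappa$ query points, chosen uniformly, as $\hat w^t$.

Step 1 needs only scalar feedback. If each loss evaluation is counted as a full call, the number of calls at most doubles when $\kappa\ge T$.

### B. Convergence Analysis

**Assumption 1** (Smoothness). Each $f_{u,c}$ is nonnegative, has a $\beta$-Lipschitz gradient, and satisfies $f_{u,c}(w^0)\le\Delta$.

**Assumption 2** (Unbiased gradients). Given the past, each call satisfies $\mathbb Eg=\nabla f$ and $\mathbb E\|g-\nabla f\|^2\le\sigma^2+\varrho\|\nabla f\|^2$.

Assumption 2 covers the probabilistic quantizer of [1]. Suppose the ACVs are independent and equally weighted, with local variance $\sigma_0^2$ and relative quantizer variance $q$. If their local losses satisfy $\|\nabla f_u\|^2\le\rho_1\|\nabla f\|^2+\rho_2$, one may take $\sigma^2=((1+q)\sigma_0^2+q\rho_2)/U$ and $\varrho=q\rho_1/U$.

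**Definition 1** (Price of drift).

$$\Gamma=\Gamma_K(T,V)=\min_{j\in\{0,\dots,K\}}\Big(T^{K-j}\,V^{2^{j+1}-2}\Big)^{1/(K-j+2^{j+1})}.\tag{2}$$

The terms $j=0$ and $j=K$ are $T^{K/(K+2)}$ and $V^{1-2^{-K}}$, respectively.

**Theorem 1** (Retraining inequality). *Under Assumption 1, every sequence of models $w^1,\dots,w^T$ satisfies*

$$\sum_{t=1}^T\Big[\min_{0\le s<t}f(w^s|z^t)-f(w^t|z^t)\Big]_+\le R:=400K^{3/2}\lambda^2\Delta\,\Gamma .$$

**Theorem 2** (Convergence). *Let Assumptions 1 and 2 hold, and set $\eta=\min\big\{\frac1{\beta(1+\varrho)},\sqrt{2R/(\beta\sigma^2\kappa T)}\big\}$. Then Algorithm 1 satisfies*

$$\theta\le\frac{2(1+\varrho)\beta R}{\kappa T}+2\sigma\sqrt{\frac{2\beta R}{\kappa T}} .$$

**Theorem 3** (Optimality). *For each $K\ge1$ there is $c_K>0$ with the following property. Fix $T,V\ge1$, $\beta,\Delta>0$ and $\sigma\ge0$. Let $\kappa$, and then $p$, be sufficiently large.*

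*(a) For every randomized online algorithm making at most $\kappa T$ calls in total, there is an instance satisfying Assumptions 1 and 2, with $\lambda=\sqrt2$ and $\varrho=0$, on which*

$$\theta\ge c_K\left(\frac{\beta\Delta\Gamma}{\kappa T}+\sigma\sqrt{\frac{\beta\Delta\Gamma}{\kappa T}}\right).$$

*This holds even if the algorithm knows the vectors $M_{u,c}$ and observes $z^t$ in round $t$.*

*(b) If $K\ge3$ and $\sigma=0$, the bound holds with one ACV and $K+1$ classes, even if each call returns the value and gradient of every class loss.*

*Proof.* See the Supplementary Materials.

**Remark 1.** For fixed $K,\lambda,\varrho$ and small $\varepsilon$, the optimal number of calls for $\theta\le\varepsilon^2$ is

$$\Theta\Big(\Gamma_K(T,V)\cdot\frac{\beta\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).$$

The factor multiplying $\Gamma$ is the optimal cost of one training run without drift [13], [14]. Thus $\Gamma$ counts training runs. The upper bound does not depend on $p$, $U$ or the number of classes.

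**Remark 2.** With exact gradients, $\eta=1/\beta$. A single algorithm is then optimal for all $K$, $T$ and $V$ without knowing them.

**Remark 3.** Theorem 1 uses the softmax form only through the quadratic upper bound (6) below. It therefore extends, with a different constant, to losses with uniformly bounded first and second derivatives in $z$.

### C. Limitations and Future Works

Our loss is that of the current class distribution, whereas [1] trains on accumulated data. We do not treat pruning or multiple local steps between aggregations. Loss values are assumed exact, although selecting a checkpoint within $\Delta/T$ of the best only adds $\Delta$ to $R$.

Theorems 1 and 2 hold for all parameters. Theorem 3 needs $\kappa$ to be large in terms of the others, and its constant $c_K$ is not optimized. We make no optimality claim for class-wise calls outside case (b).

## IV. Results and Discussions

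The comparisons in this section are analytical.

### A. Drift Regimes

The law (2) has $K+1$ regimes. For $K=4$, the dimension simulated in [1], write $V=T^v$. The regimes are as follows.

| Range of $v$ | $\Gamma_4(T,V)$ |
|---|---|
| $[0,16/31]$ | $V^{15/16}$ |
| $[16/31,12/19]$ | $(TV^{14})^{1/17}$ |
| $[12/19,8/11]$ | $(TV^3)^{1/5}$ |
| $[8/11,5/6]$ | $(T^3V^2)^{1/7}$ |
| $[5/6,1]$ | $T^{2/3}$ |

Sweeping a uniform grid suggests the price $V^{K/(K+1)}$. By Theorem 3, this guess is too small for every $K\ge2$. The worst long missions use about $V^{1/2},V^{1/4},\dots,V^{2^{-K}}$ grid values along successive, increasingly thin axes.

### B. Baseline Comparison

Continuing from the previous round's model costs order $V$ runs already for $K=1$, where the optimum is at most of order $\sqrt V$.

To see this, fix a smooth odd function $\chi$ with

$$\chi(x)=x\ \text{ on }[-2,2],\qquad 0\le\chi'\le1,\qquad|\chi|\le3,\qquad|\chi''|\le6.\tag{3}$$

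Let $V\le T$, $n=\kappa\lceil2T/V\rceil$ and $\rho=\sqrt{n\Delta/\beta}$. Take two classes with logits $\pm z/2$ and losses $\Delta/2\pm(\Delta/6)\chi(w/\rho)$. Switch $z$ between $1$ and $-1$ every $\lceil2T/V\rceil$ rounds.

Gradient descent from $0$ with any constant step $\eta\le1/\beta$ moves back and forth within $[-\rho/6,\rho/6]$. Its gradient always has magnitude $\tanh(1/2)\Delta/(6\rho)$. Hence $\theta=\Theta(\beta\Delta V/(\kappa T))$.

## V. Conclusions

This paper determined the high-accuracy minimax cost of online non-convex FL under low-dimensional class drift. Storing checkpoints reduces the price of a long mission from $V$ to $V^{1-2^{-K}}$ training runs. No online algorithm improves on this order in the worst case.

# Supplementary Materials

Auxiliary notation is local to each appendix.

## Appendix A: Proof of Theorem 1

Fix $V\ge1$. A *$k$-dimensional instance of length $n$* consists of:

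- continuous convex functions $\varphi_0\ge\dots\ge\varphi_n$ from $\mathbb B^k$ to $[0,1]$;
- points $z_1,\dots,z_n\in\mathbb B^k$ with path length at most $V$.

Define

$$m_t(z)=\min_{x\in\mathbb B^k}\{\varphi_t(x)+\langle z,x\rangle\},\qquad h_t=m_{t-1}(z_t)-m_t(z_t)\in[0,1].$$

Let $D_k(n)$ be the supremum of $\sum_th_t$ over all such instances, with $D_k(0)=0$. Each $m_t$ is $1$-Lipschitz and takes values in $[-1,2]$ on $\mathbb B^k$. Telescoping gives

$$D_0(n)\le1,\qquad D_k(n)\le3+V.\tag{4}$$

**Lemma 1.** *$D_k(n)\le18\,n^{k/(k+2)}$ for $n\ge1$.*

*Proof.* By (4), we may assume $k\ge1$. Put

$$\tilde m_t(y)=\min_{x\in\mathbb B^k}\{\varphi_t(x)+\langle y,x\rangle+\tfrac12\|x\|^2\}.$$

The minimized function is $1$-strongly convex, so $\tilde m_t$ has a $1$-Lipschitz gradient. Hence the functions $E_t=\tilde m_{t-1}-\tilde m_t$ have $2$-Lipschitz gradients. They are nonnegative, and $\sum_tE_t\le1$.

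Let $x_t$ attain $m_t(z_t)$, and put $y_t=z_t-x_t$. We have

$$\langle y_t,x\rangle+\tfrac12\|x\|^2=\langle z_t,x\rangle+\tfrac12\|x-x_t\|^2-\tfrac12\|x_t\|^2 .$$

Therefore $\tilde m_t(y_t)=m_t(z_t)-\frac12\|x_t\|^2$ and $\tilde m_{t-1}(y_t)\ge m_{t-1}(z_t)-\frac12\|x_t\|^2$. This gives $E_t(y_t)\ge h_t$, and so

$$E_t(y_t+d)\ge h_t+\langle\nabla E_t(y_t),d\rangle-\|d\|^2 .$$

The mean of $E_t$ on the ball of radius $\sqrt{h_t/2}$ about $y_t$ is thus at least $h_t/2$. This ball lies in $3\mathbb B^k$. Integrating $\sum_tE_t\le1$ over $3\mathbb B^k$ yields $\sum_t(h_t/2)^{1+k/2}\le3^k$. Hölder's inequality completes the proof. ∎

The next lemma is the main step. It removes one dimension.

**Lemma 2** (Slicing). *Let $k\ge1$ and $b\in[0,1]$. Suppose $D_{k-1}(n)\le\Lambda n^b$ for all $n\ge1$. Then, for every $\gamma\in(0,1]$,*

$$D_k(n)\le3+4\sqrt k\,\gamma V+\Lambda\gamma^{b-1}n^b .$$

*Proof.* Replacing $\varphi_t$ by $(1-\delta)\varphi_t+\delta\|x\|^2$ and letting $\delta\downarrow0$, we may assume strict convexity.

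Draw a hyperplane $H=\{x:\langle e,x\rangle=s\}$, with $e$ uniform on the unit sphere and $s$ independent and uniform on $(-1,1)$. A segment of length $d$ in $\mathbb B^k$ meets $H$ with probability

$$\frac d2\,\mathbb E|e_1|\ge\frac d2\sqrt{\frac2{\pi k}}\ge\frac d{4\sqrt k}.\tag{5}$$

Let $m_t(z;H)$ be the minimum of $\varphi_t(x)+\langle z,x\rangle$ over $H\cap\mathbb B^k$. Average it over the best $\gamma$-fraction of hyperplanes:

$$G_t(z)=\min\big\{\mathbb E[\omega(H)\,m_t(z;H)]:\ 0\le\omega\le1/\gamma,\ \mathbb E\omega=1\big\}.$$

Put $\Phi_t=G_t-m_t$. On $\mathbb B^k$ we have $0\le\Phi_t\le3$.

*Step 1: $\Phi_t$ is $4\sqrt k\gamma$-Lipschitz.* Fix $z$ and choose $\tau$ with

$$\Pr[m_t(z;H)<\tau]\le\gamma\le\Pr[m_t(z;H)\le\tau].$$

An optimal $\omega$ equals $1/\gamma$ where $m_t(z;H)<\tau$ and vanishes where $m_t(z;H)>\tau$. Consider the nonempty convex set

$$S=\{x\in\mathbb B^k:\varphi_t(x)+\langle z,x\rangle\le\tau\}.$$

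Every hyperplane meeting the corresponding strict sublevel set has $m_t(z;H)<\tau$. By (5), that set has diameter at most $4\sqrt k\gamma$. If it is nonempty, its closure is $S$. Otherwise $S$ is a single point, by strict convexity. In both cases, $\operatorname{diam}S\le4\sqrt k\gamma$.

Let $x_H$ be the minimizer on $H\cap\mathbb B^k$, and put $\bar x=\mathbb E[\omega x_H]$. Since $x_H\in S$ whenever $\omega(H)>0$, we have $\bar x\in S$. Reusing $\omega$ and $x_H$ at another point $z'$ gives

$$G_t(z')\le G_t(z)+\langle z'-z,\bar x\rangle .$$

Thus $\nabla G_t(z)=\bar x$ wherever this gradient exists. Likewise, $\nabla m_t(z)$ is the global minimizer, which also lies in $S$. Both functions are Lipschitz, and $\|\nabla\Phi_t\|\le4\sqrt k\gamma$ almost everywhere. This proves the claim.

*Step 2: decomposition.* We have

$$h_t=[G_{t-1}(z_t)-G_t(z_t)]+[\Phi_t(z_t)-\Phi_{t-1}(z_t)].$$

By Step 1, the second brackets sum to

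$$\Phi_n(z_n)-\Phi_0(z_1)+\sum_{t<n}[\Phi_t(z_t)-\Phi_t(z_{t+1})]\le3+4\sqrt k\gamma V .$$

*Step 3: the first brackets.* Let $\omega_t$ be optimal for $G_t(z_t)$. Given $H$, include each $t$ in a random set $I$ with probability $\gamma\omega_t(H)$. Then $\mathbb E|I|=\gamma n$. Since $\omega_t$ is feasible for $G_{t-1}(z_t)$,

$$\sum_t[G_{t-1}(z_t)-G_t(z_t)]\le\frac1\gamma\,\mathbb E\sum_{t\in I}[m_{t-1}(z_t;H)-m_t(z_t;H)].$$

Fix $H$ and $I$. In each summand, replace $t-1$ by the preceding element of $I$, or by $0$ for the first element. This can only increase the sum.

The slice $H\cap\mathbb B^k$ is a $(k-1)$-dimensional ball of some radius $\rho\le1$. Identify it with $\mathbb B^{k-1}$, and replace $z_t$ by $\rho$ times its projection onto $e^\perp$. The contribution of the slice's center cancels in each difference. Projection, scaling and passing to a subsequence do not increase path length.

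The inner sum is therefore at most $D_{k-1}(|I|)$. By Jensen's inequality, its expectation is at most $\Lambda(\gamma n)^b$. ∎

**Lemma 3.** *$D_K(n)\le25K^{3/2}\,\Gamma_K(n,V)$ for $n\ge1$.*

*Proof.* Fix $k\in\{0,\dots,K\}$ and set

$$a_j=\frac{2^{j+1}-2}{k+2^{j+1}},\qquad b_j=\frac k{k+2^{j+1}} .$$

We show by induction on $j\le K-k$ that

$$D_{k+j}(n)\le(18+7j\sqrt K)\,V^{a_j}n^{b_j}.$$

Lemma 1 is the case $j=0$. For the induction step, define $\gamma$ by $\gamma^{2-b_j}=V^{a_j-1}n^{b_j}$. Direct substitution gives

$$\gamma V=\gamma^{b_j-1}V^{a_j}n^{b_j}=V^{a_{j+1}}n^{b_{j+1}}\ge1 .$$

If $\gamma\le1$, apply Lemma 2 and use $3+4\sqrt K\le7\sqrt K$. If $\gamma>1$, then (4) gives the bound $4\gamma V$. Finally, take $j=K-k$ and minimize over $k$. ∎

**Proof of Theorem 1.** Write $\bar M_u=\sum_c\psi_{u,c}(z)M_{u,c}$. Jensen's inequality, applied to the softmax denominator, gives

$$\psi_{u,c}(z+d)\le\psi_{u,c}(z)\exp\langle M_{u,c}-\bar M_u,d\rangle .$$

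Since $e^a\le1+a+a^2$ for $|a|\le1$, it follows that for $\|d\|\le1/\lambda$,

$$f(w|z+d)\le f(w|z)+\langle s,d\rangle+\lambda^2f(w|z)\|d\|^2,$$

where $s=\nabla_zf(w|z)$ satisfies $\|s\|\le\lambda f(w|z)$.

Let $t_0<\dots<t_n$ be the rounds with a positive summand in Theorem 1. In these rounds $f(w^{t_i}|z^{t_i})\le\Delta$, because $w^0$ is a candidate in the minimum. With $s_i=\nabla_zf(w^{t_i}|z^{t_i})$, we obtain for all $z\in\mathbb B^K$

$$\min\{\Delta,f(w^{t_i}|z)\}\le P_i(z):=f(w^{t_i}|z^{t_i})+\langle s_i,z-z^{t_i}\rangle+2\lambda^2\Delta\|z-z^{t_i}\|^2.\tag{6}$$

Indeed, the preceding estimate applies if $\|z-z^{t_i}\|\le1/\lambda$, and $P_i(z)\ge\Delta$ otherwise.

Round $t_0$ contributes at most $\Delta$. By (6), round $t_i$ with $i\ge1$ contributes at most $\min_{l<i}P_l(z^{t_i})-P_i(z^{t_i})$, which is therefore positive.

Write

$$P_i(z)=2\lambda^2\Delta\|z\|^2+5\lambda^2\Delta\,(c_i+\langle x_i,z\rangle).$$

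Then $\|x_i\|\le1$ and $0\le c_i\le1$. Define

$$\ell_i(z)=\min_{l\le i}\{c_l+\langle x_l,z\rangle\},\qquad\varphi_i(x)=\max_{z\in\mathbb B^K}\{\ell_i(z)-\langle z,x\rangle\}.$$

The $\varphi_i$ are continuous, convex and nonincreasing in $i$, with values in $[0,3]$ on $\mathbb B^K$. For $z\in\mathbb B^K$,

$$\min_{x\in\mathbb B^K}\{\varphi_i(x)+\langle z,x\rangle\}=\ell_i(z).$$

Here "$\ge$" holds by definition, and "$\le$" follows from $\varphi_i(x_l)\le c_l$ for $l\le i$.

Hence the functions $\varphi_i/3$ and the points $z^{t_i}/3$ form an instance, and round $t_i$ contributes at most $15\lambda^2\Delta\,h_i$. By Lemma 3, the total is at most $\Delta+375K^{3/2}\lambda^2\Delta\Gamma\le R$. ∎

## Appendix B: Proof of Theorem 2

By smoothness and $\eta\le1/(\beta(1+\varrho))$, each step satisfies, given the past,

$$\mathbb Ef(w-\eta g|z^t)\le f(w|z^t)-\frac\eta2\|\nabla f(w|z^t)\|^2+\frac{\beta\eta^2\sigma^2}2 .$$

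Sum over all $\kappa T$ steps. The losses telescope within each round, and Theorem 1 bounds the total decrease by $R$ on every sample path. Therefore

$$\theta\le\frac{2R}{\eta\kappa T}+\beta\eta\sigma^2 .$$

Substituting $\eta$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

The schedule will sweep a grid $L$ times. Each visit requires traversing a new hidden chain of depth $1/L$. When a sweep ends, a gate opens and erases that sweep's solutions.

Constants $c,C,C_0,C_1$ depend only on $K$. It suffices to construct an instance with $w^0=0$ whose smoothness and initial losses are at most $C$. The rescaling $f\mapsto(\Delta/C)f(\sqrt{\beta/\Delta}\,\cdot)$ then gives the general case, multiplying gradients and noise by $\sqrt{\beta\Delta}/C$.

Put $Q=\kappa T$. For a sufficiently small $c$, set

$$\varepsilon^2=c\big(\Gamma/Q+\sigma\sqrt{\Gamma/Q}\big),\qquad\delta=4\varepsilon,\qquad r=\varepsilon^{3/4},\qquad\nu=\varepsilon^{13/8}.\tag{7}$$

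Asymptotic notation refers to $\kappa\to\infty$, and hence $\varepsilon\to0$, with $K,T,V,\sigma$ fixed. Note that $\varepsilon\ll\nu/r\ll r$.

### Step 1: The schedule

We have $1\le\Gamma\le T$. Starting from $P_0=1$, define

$$m_k=\min\big\{\sqrt{T/\Gamma},\sqrt{V/P_{k-1}}\big\},\qquad P_k=P_{k-1}m_k .$$

Inductively $P_k\le V$ and $m_k\ge1$. For some $j$, the first option attains the minimum at the first $K-j$ indices, and the second at the rest. Each of the last $j$ steps replaces $V/P$ by its square root. By (2),

$$P_K^{2^{j+1}}=V^{2^{j+1}-2}(T/\Gamma)^{K-j}\ge\Gamma^{2^{j+1}}.$$

Decrease the $m_k$, keeping them at least $1$, until their product is $\Gamma$. Then round them down. With $N=\prod_km_k$, $L=\lfloor T/\Gamma\rfloor$ and $h=1/L$, we obtain

$$N\ge2^{-K}\Gamma,\qquad2^{-K-1}T\le LN\le T,\qquad hm_k^2\le1,\qquad m_k^2\prod_{l<k}m_l\le V.\tag{8}$$

Divide $[0,1]^K$ into $N$ cells with sides $1/m_k$ and centers $o_i$. The first $LN$ rounds form $L$ *sweeps*. Each visits all cells in lexicographic order, with the first coordinate changing most slowly.

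Round $t$ has a target $x^t$ in the ball of radius $1/(8T)$ about its cell's center. In case (a), the targets are fixed and distinct. In case (b), they are independent and uniform in these balls.

Put $\mu_k=128hm_k^2$ and $\zeta^t=(\mu_kx_k^t)_k\in[0,128]^K$. In each sweep, coordinate $k$ makes $\prod_{l<k}m_l$ passes. By (8), the path $(\zeta^t)$ has length at most

$$C+2L\sum_k\mu_k\prod_{l<k}m_l\le CV .$$

Give the first ACV $K+1$ classes with logits $z_1,\dots,z_K,0$, and let $\xi(z)$ list its first $K$ class probabilities. The Jacobian of $\xi$ at $0$ is invertible, so $\xi$ has a Lipschitz local inverse. Put $\zeta(z)=C_1(\xi(z)-\xi(0))$.

For large $C_1$, the equations $\zeta(z^t)=\zeta^t$ define a schedule in $\mathbb B^K$ of length at most $V$. Any remaining rounds repeat the last state and are counted in the last sweep.

### Step 2: The losses

Take $\chi$ from (3), and fix three nondecreasing functions on $\mathbb R$:

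- $A$ is smooth, equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, and has $A'\le4$.
- $B$ is smooth with values in $[0,20]$. It has $B'\le4$ everywhere, $B'=4$ on $[-2,2]$, and $B'=0$ outside $[-3,3]$.
- $J$ has a Lipschitz derivative and values in $[0,2]$. It equals $v_+^2$ for $v\le1$ and is constant for $v\ge2$.

The variables are $x\in\mathbb R^K$ and a collection of *blocks* in $\mathbb R^D$. There is a gate block $y_\ell$ for each sweep $\ell$. For each sweep $\ell$ and cell $i$, there is a chain of blocks $y_{\ell,i,1},\dots,y_{\ell,i,n}$, where $n=\lfloor h/(20\delta^2)\rfloor$.

Each block $y$ has its own independent, uniformly random unit vector $e$, called its *secret*. Write

$$s(y)=\langle e,y\rangle,\qquad v(y)=2s(y)-\|y\| .$$

Since $v(y)\le\|y\|$, both $A\circ v$ and $J\circ v$ have bounded, Lipschitz gradients, with absolute constants. Define

$$b_i(x)=\prod_k\big(1-A(2m_k|x_k-o_{i,k}|)\big),\qquad a_\ell=A(v(y_\ell)),\qquad W_\ell=(1-a_\ell)\prod_{l<\ell}a_l,$$

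$$E_{\ell,i}=\delta^2\sum_{j=1}^nA(v(y_{\ell,i,j-1}))\,B(s(y_{\ell,i,j}))\in[0,h],$$

where the factor $A$ is read as $1$ for $j=1$. The bump $b_i$ is supported in cell $i$, and $\sum_{\ell,i}W_\ell b_i\le1$. Set

$$\begin{aligned}F={}&C_0+\frac12\sum_k\mu_kx_k^2+h\sum_\ell\Big[\frac12\|y_\ell\|^2-J(v(y_\ell))-a_\ell\Big]\\&+\frac{\delta^2}2\sum_{\ell,i,j}\|y_{\ell,i,j}\|^2-\sum_{\ell,i}W_\ell\,b_i(x)\,E_{\ell,i},\end{aligned}$$

$$f(w|z)=F-\sum_k\zeta_k(z)\chi(x_k)-\nu\sum_\ell\omega_\ell\,B\big(s(y_\ell)/r\big).\tag{9}$$

The model is $w=(Sx,(Sy_\ell),(\delta y_{\ell,i,j}))$, where $S$ is large and independent of $\varepsilon$. The *triggers* $\omega_\ell$ depend on the case.

*Case (a).* Choose a unit vector $d$ such that the numbers $\langle d,z^t\rangle$, $t\le LN$, are distinct. Add a second ACV with logits $k\langle d,z\rangle/(LN)$ for $k=1,\dots,LN$. The matrix $(\psi_{2,k}(z^t))$ is a row-scaled Vandermonde matrix with distinct nodes, so it is invertible.

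Hence some linear combination $\omega_\ell(z)$ of the $\psi_{2,k}(z)$ equals $0$ on sweeps $1,\dots,\ell$ and $1$ on all later sweeps. Its coefficients do not depend on $\varepsilon$.

The two sums in (9) are affine in the class probabilities of the first and second ACV, respectively. Give each ACV weight $1/2$ and the local loss $F$ minus twice its sum. Then (9) has the form (1).

*Case (b).* Use the first ACV alone, with

$$\omega_\ell(x)=\sum_{t\le LN\text{ in sweeps after }\ell}\Big(1-A\big(\|x-x^t\|/(2r)\big)\Big).$$

Again (9) has the form (1). In both cases we may take $\lambda=\sqrt2$.

*Verification of Assumption 1.* In every class loss, the non-quadratic terms other than $C_0$ total at most $C$ in absolute value. So a suitable $C_0$ gives nonnegativity, and the initial losses are bounded by a constant.

In the coordinates $w$, each $E_{\ell,i}$ has gradient norm at most $C\delta\sqrt n\le C$. Its Hessian is block tridiagonal with bounded blocks. Since $\sum W_\ell b_i\le1$, the part of the Hessian of $F$ that involves only chain variables has norm at most $C$.

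Apart from the triggers, all other second derivatives are bounded almost everywhere by $1/S$ times a quantity depending only on $K,T,V$. We choose $S$ to make their total contribution at most $1$. The triggers contribute $O(\nu/r^2)=o(1)$. Thus all class losses are $C$-smooth.

### Step 3: Approximate stationary points

**Lemma 4.** *Let round $t\le LN$ visit cell $i$ in sweep $\ell$. For small $\varepsilon$, if $\|\nabla f(w|z^t)\|\le2\varepsilon$, then $v(y_\ell)>0$ or $v(y_{\ell,i,n})>0$.*

*Proof.* We first locate $x$. We have

$$\partial_{x_k}f=\mu_k\big(x_k-x_k^t\chi'(x_k)\big)-\sum_{l,i'}W_lE_{l,i'}\,\partial_kb_{i'}+O(\nu/r).$$

The left side is $O(\varepsilon)$. The sum is at most $8hm_k=\mu_k/(16m_k)$ in absolute value. Hence $|x_k|\le2$, so $\chi'(x_k)=1$, and

$$|x_k-o_{i,k}|\le\frac1{16m_k}+\frac1{8T}+o(1)<\frac1{4m_k}.$$

Near such a point, $b_i=1$ and all other bumps vanish. The sum is therefore zero, which gives $\|x-x^t\|=O(\nu/r)\le r$. In both cases, it follows that $\omega_l\ge1$ for every $l<\ell$.

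Next, we record a fact about a single block. Let $y_\perp=y-s(y)e$. Since $\nabla v=2e-y/\|y\|$, any vector $X=y-a\nabla v(y)-be$ with $a\ge0$ satisfies

$$\|y_\perp\|\le\|X\|,\qquad\langle X,e\rangle\le s(y)-a-b.\tag{10}$$

In our uses, $a=0$ whenever $v(y)\le0$, so the point $y=0$ causes no difficulty. Also, $v(y)\ge s(y)-\|y_\perp\|$ when $s(y)\ge0$.

Now consider a gate $y=y_l$ with $l<\ell$, and abbreviate $s=s(y)$ and $v=v(y)$. Since $\sum_{i'}b_{i'}E_{l,i'}\le h$, we have $\partial F/\partial a_l\le0$. Thus $X=h^{-1}\nabla_yf$ has the form in (10), with

$$a\ge J'(v),\qquad b\ge\frac\nu{hr}B'(s/r),\qquad\|X\|=O(\varepsilon).$$

Suppose $v<1$. Then $a\ge2v_+$, so $s-a\le-|s|+O(\varepsilon)$. Considering $|s|\le r$ and $|s|>r$ separately gives

$$\langle X,e\rangle\le-\min\{r,\nu/(hr)\}+O(\varepsilon).$$

This contradicts $\|X\|=O(\varepsilon)$. Hence $a_l=1$ for all $l<\ell$.

Finally, suppose $v(y_\ell)\le0$. Then $W_\ell b_i=1$. If some block of chain $(\ell,i)$ has $v<1$, let $y$ be the first one. The vector $X=\delta^{-2}\nabla_yf$ has the form in (10), with $b=B'(s)$ and $\|X\|\le2\varepsilon/\delta=1/2$.

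Therefore $\|y_\perp\|\le1/2$, and $v<1$ forces $s<3/2$. But then $\langle X,e\rangle\le s-B'(s)\le-2$, a contradiction. So every block of the chain has $v\ge1$. ∎

### Step 4: The stochastic gradients

Given a query, define the *frontier* of a chain as the block following its last block with $v>0$. If no block has $v>0$, the frontier is the first block. If the last block has $v>0$, there is no frontier.

The secrets of blocks beyond the frontier have coefficient zero in $\nabla_wf$. The frontier's secret has a coefficient of absolute value at most $4\delta W_\ell b_i$.

Each call draws a fresh coin $Z\sim\mathrm{Bernoulli}(\pi)$, where $1/\pi=1+\sigma^2/(16\delta^2)$. It returns the exact loss, and the gradient with all frontier coefficients multiplied by $Z/\pi$. This estimate is unbiased, with variance at most $16\delta^2(1/\pi-1)=\sigma^2$.

In case (b), the class losses differ from one another by known functions of $x$. Returning all of them therefore gives no further information.

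### Step 5: What an algorithm can learn

We mark information as *disclosed* by two rules.

1. At the start of sweep $\ell$, disclose its targets and all secrets of earlier sweeps.
2. At a call during sweep $\ell$ with $Z=1$ and $b_i(x)>0$, disclose the first undisclosed secret of chain $(\ell,i)$, if there is one.

Call a query or deployed model *lucky* if $v>0$ in a block whose secret is still undisclosed. In case (b), also call a query lucky if its $x$ is within $2r$ of an undisclosed target.

Consider a surrogate run in which the oracle deletes all multiples of undisclosed secrets from its gradients, after applying rule 2. In case (b), it also omits undisclosed targets from the triggers.

The real and surrogate runs agree until the first lucky point. Indeed, at any other query in sweep $\ell$, the following hold:

- For $l\ge\ell$, the terms $a_l$ and $J(v(y_l))$ vanish with their gradients. Hence so does $W_l$ for $l>\ell$.
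- For $l\ge\ell$, the trigger $\omega_l$ vanishes with its gradient in $w$. In case (a), this is because calls use only current or past states. In case (b), it is because $x$ is far from all undisclosed targets.
- In a current chain, the only previously undisclosed secret that can appear is the first one. It appears only when rule 2 discloses it.

We now bound the probability of a lucky point in the surrogate run. Fix a block, and condition on all randomness except its secret $e$. Before disclosure, the responses depend on $e$ only through its inner products with the queried blocks.

Apply Gram–Schmidt to this block of the successive queries and deployed models before disclosure. This gives at most $Q'=Q+T$ orthonormal vectors $d_1,d_2,\dots$. Given the earlier inner products, $d_j$ is determined, and the remaining component of $e$ is rotation invariant. Thus $\mathbb E\langle e,d_j\rangle^2\le1/(D-Q')$.

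The event $v>0$ requires $\sum_j\langle e,d_j\rangle^2>1/4$, which has probability at most $4Q'/(D-Q')$. For large $D$, the union over all blocks has probability at most $1/8$.

In case (b), undisclosed targets are independent of the surrogate history. The probability that some query comes within $2r$ of one is at most

$$QT(16Tr)^K=O(\varepsilon^{3K/4-2})=o(1),$$

because $\sigma=0$ and $K\ge3$. In both cases, a lucky point therefore occurs with probability at most $1/4$.

### Step 6: Counting

For small $\varepsilon$, we have $n\ge h/(40\delta^2)$. By (7) and (8), with $c$ small enough,

$$\frac{LNn}{8\pi}\ge\frac{2^{-K}\Gamma}{320\,\delta^2}\Big(1+\frac{\sigma^2}{16\delta^2}\Big)\ge Q .$$

Rule 2 discloses at most one secret per successful coin. Its expected number of disclosures is thus at most $\pi Q\le LNn/8$. By Markov's inequality, with probability at least $3/4$ it makes at most $LNn/2$ disclosures, and so completes at most $LN/2$ chains.

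Consequently, with probability at least $1/2$, no lucky point occurs and at least $LN/2$ rounds end with the last secret of their chain undisclosed. In those rounds the current gate's secret is also undisclosed. Lemma 4 then gives $\|\nabla f(\hat w^t|z^t)\|>2\varepsilon$.

Averaged over the random instance,

$$\theta\ge\frac12\cdot\frac{LN}{2T}\cdot4\varepsilon^2\ge2^{-K-1}\varepsilon^2 .$$

Some fixed choice of secrets and targets attains this bound. Substituting (7) and undoing the rescaling proves both parts of Theorem 3. ∎
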